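\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{argmin}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Pattern Recovery of the Preconditioned Fused Lasso:\\ A Proof by Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of the jumps of a blocky signal of length $n$ in Gaussian noise of variance $\sigma^2$. Qian and Jia proved that, if all jumps have size at least $2\lambda$, their preconditioned fused Lasso finds the locations and directions of the jumps with probability greater than $1-2n\exp\{-\lambda^2/(8\sigma^2)\}$. We give a short proof that uses no theory of the Lasso, no inverse Gram matrix and no eigenvalue bound. A telescoping sum shows that the estimator soft-thresholds the differences $y_{j+1}-y_j$, and a union bound finishes the argument. The proof yields the stronger bound $1-(n-1)\exp\{-\lambda^2/(4\sigma^2)\}$. Under the same hypothesis, no estimator can improve the constant in this exponent.
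\end{abstract}

\section{Introduction}

Let $n\ge2$, and suppose that $Y=(y_1,\ldots,y_n)^T$ is generated by
\begin{equation}\label{eq:model}
y_i=\mu_i^*+\epsilon_i,\qquad i=1,\ldots,n,
\end{equation}
where $\mu^*\in\R^n$ is unknown and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables with $\sigma>0$. We think of $\mu^*$ as constant on blocks of consecutive indices, as DNA copy numbers are along a chromosome. For $u\in\R^n$, write
\[
\Delta u=(u_2-u_1,\ldots,u_n-u_{n-1})^T\in\R^{n-1}.
\]
The nonzero entries of $\theta^*=\Delta\mu^*$ are the jumps of the signal.

A standard estimator in this model is the Fused Lasso Signal Approximator, or FLSA \citep{tib05,fri07}. With the fusion penalty alone, it is
\begin{equation}\label{eq:flsa}
\argmin_{\mu}\ \tfrac12\|Y-\mu\|_2^2+\lambda\|\Delta\mu\|_1 .
\end{equation}
We judge estimators by the criterion of \citet{qj12}. Signs are taken entrywise, with $\sign(0)=0$.

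\begin{definition}[Pattern Recovery]
Write $b=_s b'$ if $\sign(b)=\sign(b')$. An estimate $\hat\mu$ recovers the pattern of $\mu^*$ if $\Delta\hat\mu=_s\theta^*$.
\end{definition}

\citet{qj12} rewrote \eqref{eq:flsa} as a Lasso problem and showed that its design often violates the irrepresentable condition of \citet{zy06}. They therefore applied the Puffer Transformation of \citet{jr12}, and named the result the \emph{preconditioned fused Lasso}. Their main theorem (Theorem 6; we refer throughout to the arXiv version) states that this estimator recovers the pattern with probability greater than
\begin{equation}\label{eq:old}
1-2n\exp\{-\lambda^2/(8\sigma^2)\}
\end{equation}
whenever all jumps have size at least $2\lambda$.

Their proof invokes the sign recovery theorem of \citet{jr12}, extended to the correlated noise produced by centering. That theorem needs a lower bound on the smallest singular value of the design. They obtain one from an explicit tridiagonal matrix inverse, an estimate of a quadratic form, and an interlacing theorem for centered and uncentered data.

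The closest later work is \citet[Theorem 1]{rohe14}. It shows that, for a design of full column rank, the Puffer-preconditioned Lasso soft-thresholds the least squares estimate, extending the orthonormal case in \citet{tib96}. Qian and Jia also use a soft-thresholding formula, expressed through the singular value decomposition, in their simulations. These formulas can replace the general Lasso theory, but they leave open the size of the noise in the thresholded vector, which is what the singular value bound controls.

Our observation is that this particular regression has an exact fit: the centered response equals the centered design times $\Delta Y$. Substituting this identity into the objective gives the estimator and its noise at once, and none of the ingredients above is needed. The resulting formula is an explicit instance of Rohe's theorem, although we do not use that theorem. Thresholding successive differences is itself an old and naive way to locate change points; see \citet{kjf14} for difference filters and for a minimax theory with rare, weak jumps.

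Section \ref{sec:lasso} sets up the Lasso problem and proves the telescoping identity. Section \ref{sec:ic} gives a short derivation of Qian and Jia's description of the irrepresentable condition; it motivates preconditioning and is not used afterwards. Section \ref{sec:main} proves the main theorem and states a matching lower bound. Section \ref{sec:disc} is a discussion, and the appendix proves the lower bound. The entire proof of the main theorem consists of Lemma \ref{lem:tel} and the two paragraphs after Theorem \ref{thm:main}.

\section{FLSA and the Lasso}\label{sec:lasso}

Let $X\in\R^{n\times(n-1)}$ have entries $x_{ij}=1$ for $i>j$ and $x_{ij}=0$ otherwise, so that
\begin{equation}\label{eq:sum}
(Xb)_i=b_1+\cdots+b_{i-1}.
\end{equation}
Let $\tilde X$ and $\tilde Y$ be obtained by subtracting from each column of $X$, and from $Y$, its mean. Substituting $\mu=\mu_1\one+Xb$ in \eqref{eq:flsa} and minimizing over $\mu_1$ gives a Lasso problem for $b=\Delta\mu$:
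\begin{equation}\label{eq:lasso}
\argmin_b\ \tfrac12\|\tilde Y-\tilde Xb\|_2^2+\lambda\|b\|_1 .
\end{equation}

\begin{lemma}\label{lem:tel}
We have $\tilde Y=\tilde X\,\Delta Y$, and $\tilde X$ has rank $n-1$.
\end{lemma}

\begin{proof}
For $b=\Delta Y$ the sum \eqref{eq:sum} telescopes, so $X\Delta Y=Y-y_1\one$. Centering both sides gives the identity. Centering does not change differences, so \eqref{eq:sum} also gives $\Delta\tilde Xb=\Delta Xb=b$ for every $b$. Hence $\tilde X$ is injective.
\end{proof}

\section{The Transformed Lasso}\label{sec:ic}

In this section assume that the set of jumps $S=\{j:\theta_j^*\ne0\}=\{j_1<\cdots<j_s\}$ is nonempty. Let $\tilde X_j$ be the $j$th column of $\tilde X$, and let $\tilde X_S$ consist of the columns indexed by $S$. For $v\in\{-1,1\}^S$, put
\[
g_v(j)=\tilde X_j^T\tilde X_S(\tilde X_S^T\tilde X_S)^{-1}v,\qquad 1\le j\le n-1.
\]

\begin{definition}[Irrepresentable Condition]
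Problem \eqref{eq:lasso} satisfies the irrepresentable condition if $|g_v(j)|<1$ for all $j\notin S$ when $v=\sign(\theta_S^*)$. It satisfies the stronger version if this holds for every $v\in\{-1,1\}^S$.
\end{definition}

The next result combines Theorems 3 and 4 of \citet{qj12}. It rests on the fact that $g_v$ interpolates $v$ linearly, which is Lemma 2.6 of \citet{rw14}. We verify this fact by partial sums, without computing the Gram matrix.

\begin{theorem}\label{thm:ic}
The irrepresentable condition holds if and only if $\theta^*_{j_k}\theta^*_{j_{k+1}}<0$ for every $1\le k<s$ with $j_{k+1}-j_k\ge2$. The stronger version holds if and only if $S$ consists of consecutive integers.
\end{theorem}

\begin{proof}
Set $j_0=0$, $j_{s+1}=n$ and $w=\tilde X_S(\tilde X_S^T\tilde X_S)^{-1}v$. Like each column of $\tilde X_S$, the vector $w$ sums to zero and is constant on each block $\{j_k+1,\ldots,j_{k+1}\}$. The first property gives $g_v(j)=\sum_{i>j}w_i$, and this formula extends $g_v$ by $g_v(0)=g_v(n)=0$. The second then shows that $g_v$ is affine on each $\{j_k,\ldots,j_{k+1}\}$. Finally, $g_v(j)=v_j$ for $j\in S$, because $\tilde X_S^Tw=v$.

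An affine function with end values in $\{-1,0,1\}$ has absolute value less than $1$ at an interior point unless the end values are both $1$ or both $-1$. So $|g_v(j)|\ge1$ at some $j\notin S$ exactly when two successive jumps at distance at least $2$ have the same sign in $v$. Both statements follow.
\end{proof}

\section{Preconditioned Fused Lasso}\label{sec:main}

Let $\tilde X=UDV^T$ be a thin singular value decomposition. Thus $U\in\R^{n\times(n-1)}$ has orthonormal columns, $V$ is orthogonal, and the diagonal matrix $D$ is invertible by Lemma \ref{lem:tel}. The Puffer Transformation is $F=UD^{-1}U^T$. With $Z=F\tilde X$ and $a=F\tilde Y$, the preconditioned fused Lasso is
\begin{equation}\label{eq:pfl}
\tilde\beta(\lambda)=\argmin_b\ \tfrac12\|a-Zb\|_2^2+\lambda\|b\|_1,\qquad\lambda>0.
\end{equation}
The associated signal estimate is $\hat\mu=\bar Y\one+\tilde X\tilde\beta(\lambda)$, where $\bar Y$ is the mean of $Y$. Since $\Delta\hat\mu=\tilde\beta(\lambda)$, pattern recovery means $\tilde\beta(\lambda)=_s\theta^*$.

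Recall that the soft-thresholded value $SH_\lambda(x)=\sign(x)\max(|x|-\lambda,0)$ is the unique minimizer of $t\mapsto\frac12(x-t)^2+\lambda|t|$.

\begin{theorem}\label{thm:main}
For every $Y\in\R^n$, problem \eqref{eq:pfl} has the unique solution
\begin{equation}\label{eq:closed}
\tilde\beta_j(\lambda)=SH_\lambda(y_{j+1}-y_j),\qquad j=1,\ldots,n-1.
\end{equation}
If $Y$ follows model \eqref{eq:model} and $|\theta_j^*|\ge2\lambda$ whenever $\theta_j^*\ne0$, then
\begin{equation}\label{eq:new}
P\big(\tilde\beta(\lambda)=_s\theta^*\big)\ \ge\ 1-(n-1)\exp\Big\{-\frac{\lambda^2}{4\sigma^2}\Big\}\ >\ 1-2n\exp\Big\{-\frac{\lambda^2}{8\sigma^2}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Multiplying the identity of Lemma \ref{lem:tel} by $F$ gives $a=Z\Delta Y$. The matrix $Z=UV^T$ preserves Euclidean norms, so $\|a-Zb\|_2=\|\Delta Y-b\|_2$. The objective in \eqref{eq:pfl} is therefore
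\[
\sum_{j=1}^{n-1}\Big\{\tfrac12(y_{j+1}-y_j-b_j)^2+\lambda|b_j|\Big\},
\]
and minimizing each term gives \eqref{eq:closed}.

Now $y_{j+1}-y_j=\theta_j^*+\xi_j$, where $\xi_j=\epsilon_{j+1}-\epsilon_j\sim N(0,2\sigma^2)$. Suppose that $|\xi_j|<\lambda$. Then $\theta_j^*+\xi_j$ lies in $(-\lambda,\lambda)$ if $\theta_j^*=0$, above $\lambda$ if $\theta_j^*\ge2\lambda$, and below $-\lambda$ if $\theta_j^*\le-2\lambda$. In each case $\tilde\beta_j(\lambda)$ has the sign of $\theta_j^*$. The density $p$ of $\xi_j$ satisfies $p(\lambda+t)\le e^{-\lambda^2/(4\sigma^2)}p(t)$ for $t\ge0$, so
\[
P(|\xi_j|\ge\lambda)=2\int_0^\infty p(\lambda+t)\,dt\le e^{-\lambda^2/(4\sigma^2)}.
\]
A union bound over the $n-1$ indices gives \eqref{eq:new}.
\end{proof}

Theorem \ref{thm:main} contains Theorem 6 of \citet{qj12}, with the same estimator and the same hypotheses; our $\theta^*$ is their $\tilde\theta^*$. The next result shows that the short argument loses nothing in the exponent. Let $\mathcal M(\lambda)$ be the set of signals that the theorem covers, namely those $\mu^*\in\R^n$ whose jumps all have size at least $2\lambda$. Put
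\[
q=P\big(N(0,2\sigma^2)\ge\lambda\big).
\]

\begin{theorem}\label{thm:lower}
For every estimator $\hat\theta=\hat\theta(Y)$, even one that knows $\lambda$ and $\sigma$, there is a signal $\mu^*\in\mathcal M(\lambda)$ for which
\[
P(\hat\theta=_s\theta^*)\le(1-q)^{\lfloor n/2\rfloor}.
\]
\end{theorem}

The proof is in the appendix. To compare the two theorems, take $\lambda=c\sigma\sqrt{\log n}$ with $c>0$ fixed and let $n\to\infty$, so that $q=n^{-c^2/4+o(1)}$. If $c>2$, the preconditioned fused Lasso succeeds with probability tending to $1$, uniformly on $\mathcal M(\lambda)$. If $c<2$, then $nq\to\infty$, and the worst-case success probability of every estimator tends to $0$. The critical jump size is thus $4\sigma\sqrt{\log n}$, whereas \eqref{eq:old} requires jumps larger by a factor $\sqrt2$. Choosing $1/\kappa<c^2<4$ also shows that no guarantee $1-Cn\exp\{-\kappa\lambda^2/\sigma^2\}$, with constants $C$ and $\kappa>1/4$, can hold on $\mathcal M(\lambda)$.

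\section{Conclusions and Discussions}\label{sec:disc}

The preconditioned fused Lasso is soft thresholding of successive differences. It can be computed in $O(n)$ operations with no matrix decomposition, and its recovery guarantee is a union bound. This also explains the gain in the exponent. The singular value argument bounds the variance of $u^T\Delta\epsilon$ by $4\sigma^2$ for every unit vector $u$. Only the coordinate directions matter, and there the variance is $2\sigma^2$.

The law of the noise entered only in the last step. For any joint distribution of the errors and any $\mu^*\in\mathcal M(\lambda)$, the same proof bounds the failure probability by $\sum_{j<n}P(|\epsilon_{j+1}-\epsilon_j|\ge\lambda)$.

Formula \eqref{eq:closed} also exposes a limitation. Each decision uses two observations, so the estimator gains nothing from long blocks. The signals behind Theorem \ref{thm:lower} have blocks of length at most two, and we claim no optimality for smaller classes of signals with few or well-separated jumps.

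\appendix
\section{Proof of Theorem \ref{thm:lower}}

We use the standard reduction to independent two-point testing problems. Let $m=\lfloor n/2\rfloor$. For $\omega\in\{0,1\}^m$ define
\[
\mu^\omega_{2k-1}=(4k-\omega_k)\lambda,\qquad \mu^\omega_{2k}=(4k+\omega_k)\lambda,\qquad k=1,\ldots,m,
\]
and set $\mu_n^\omega=4(m+1)\lambda$ if $n$ is odd. The difference within the $k$th pair is $2\lambda\omega_k$, and all other successive differences are at least $2\lambda$. So these $2^m$ signals lie in $\mathcal M(\lambda)$ and have distinct patterns. In particular, the events $E_\omega=\{\hat\theta=_s\Delta\mu^\omega\}$ are disjoint.

Put $u_k=y_{2k}-y_{2k-1}$. Let $t$ collect the sums $y_{2k}+y_{2k-1}$, together with $y_n$ if $n$ is odd. The map $Y\mapsto(u,t)$ is a linear bijection. Under the law $P_\omega$ with signal $\mu^\omega$, the coordinates of $(u,t)$ are jointly Gaussian and uncorrelated, and the law of $t$ does not depend on $\omega$. The joint density is therefore $h(t)\prod_{k}p_{\omega_k}(u_k)$, where $h$ is the density of $t$, and $p_0,p_1$ are the densities of $N(0,2\sigma^2)$ and $N(2\lambda,2\sigma^2)$.

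The densities $p_0$ and $p_1$ cross only at $\lambda$, so $\int\max(p_0,p_1)=2(1-q)$. By disjointness,
\[
\sum_\omega P_\omega(E_\omega)\le\int h(t)\prod_{k=1}^m\max\{p_0(u_k),p_1(u_k)\}\,du\,dt=2^m(1-q)^m.
\]
Hence $P_\omega(E_\omega)\le(1-q)^m$ for at least one $\omega$. \qed

\end{document}
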